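# The Download Cost of Perfect Privacy in Function Computation from Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user with side information downloads a response from a database to compute a function of its public attribute, and should learn nothing new about a correlated private attribute. Yachongka and Chou determined the smallest download rate when the leakage per record vanishes. We ask whether the leakage can be made exactly zero at that rate, for finite-alphabet memoryless sources and without a shared key. It can when the side information is independent of the public attribute, and also for several databases when they and the side information are mutually independent. In general it cannot. For every public alphabet $\mathcal X$ with at least three letters, we give a lossless task in which the source has arbitrarily small entropy, yet perfect privacy needs almost $\log(|\mathcal X|-1)$ bits per record. The gap never exceeds this value. Moreover, if the private attribute and the side information have at least two letters each, almost every source that admits a nontrivial private disclosure has a lossy task with a strict gap. These results follow from new inner and outer bounds. The bounds coincide on a class of sources, which determines the optimal rate whenever the public attribute is ternary.

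## I. Introduction

A database (DB) that answers questions about its public attributes may also reveal something about private attributes correlated with them. Yachongka and Chou [1] quantified this effect. Their user holds side information $Y^n$, downloads a response $M$ computed from the public attributes $X^n$, and evaluates a function of $(X_t,Y_t)$ for each record $t$. The leakage about the private attributes $S^n$ is $I(S^n;M|Y^n)$. They found the optimal trade-off between rate, leakage and distortion for one DB, and for several DBs when these and the side information are mutually independent.

The strongest privacy level in [1], leakage rate zero, still permits $o(n)$ bits of leakage. *Perfect privacy* means $I(S^n;M|Y^n)=0$. Given $Y^n$, the response then has the same law for every possible value of $S^n$, including unlikely values. This is feasible whenever leakage rate zero is feasible, because the DB can apply a private test channel to each record and send the result uncompressed.

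In this paper, we ask whether perfect privacy survives compression. We show that the capacity theorems of [1] for independent DBs can be strengthened to perfect privacy. Its single-DB theorems cannot, and we find the largest possible loss in rate.

### A. Related Work

*1) Coding with Leakage Constraints:* Source coding with a private attribute goes back to Yamamoto [2] and was developed for DBs in [3]. Coding and computing with decoder side information are treated in [4], [5], and privacy constraints on function computation in [6], [7]. The privacy constraints in these works are normalized by the blocklength.

*2) Perfect Privacy:* Calmon, Makhdoumi and Médard [8] determined when a test channel can disclose something while its output is independent of the private attribute. Rassouli and Gündüz [9] described such channels by a polytope and optimized over its extreme points. We use the conditional form of their description. The information bottleneck, in which rate is the mutual information of a test channel, is studied under perfect privacy in [10], [11]. Zero-leakage compression with a shared key is studied in [12]. We consider keyless block codes whose transmitted message is exactly private.

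*3) Most Related Literature:* Our benchmark is [1, Ths. 1, 2, 7 and 10]. We know of no earlier comparison of perfect and vanishing leakage in this model. Exact and approximate constraints are known to give different rates for common information [13]. Our converse is closer in spirit to the gap between blind and visible compression of mixed states [14], [15]: perfect privacy can force an encoder that sees $X$ to act as if it saw only a noisy version. Our codebook step is a likelihood encoder [16], normalized with a residual outcome as in Winter's measurement compression [17], and followed by the binning of [4].

### B. Main Challenges and Contributions

*1) Main Challenges:* A compressor fails on some source sequences, and the failure event generally depends on $S^n$. In the achievability proof, we hide this event by switching between two test channels at a stopping time. Both channels have the same output law given $(S,Y)$. In the converse, the usual single-letter argument cannot distinguish zero leakage from $o(n)$ leakage. We therefore run the encoder on a substitute source that perfect privacy forces it to treat like the true one.

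*2) Main Contributions:* All sources below are memoryless with finite alphabets.

- We prove inner and outer bounds on the single-DB rate under perfect privacy (Theorems 1 and 2). They coincide for the sources we call simplicial (Theorem 3).
- We show that the supremum of the extra rate is $\log(|\mathcal X|-1)$ for $|\mathcal X|\ge3$. It is approached with binary $S$, binary $Y$ and the function $XY$ (Theorem 4).
- For $|\mathcal S|,|\mathcal Y|\ge2$, we show that almost every source with a nontrivial private channel needs extra rate for some lossy task (Theorem 5).
- We show that no extra rate is needed when the DBs and the side information are mutually independent (Theorem 6).

The lower bounds remain valid if leakage $2^{-cn}$ is allowed, for a large enough constant $c$ that depends on the source.

Section II gives the model. Sections III and IV treat one DB and several DBs, and Section V concludes. The proofs are in the appendices.

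## II. Problem Statement

*Notation:* Logarithms are to base 2, and $H_b$ is the binary entropy. Functions and distributions on $\mathcal X$ are vectors, with $\langle p,w\rangle=\sum_xp(x)w(x)$. The all-one vector is $\mathbf 1$. Scalar functions act on vectors entrywise.

A *source* is a distribution $P_{XSY}$ on finite alphabets with $P_X>0$ and $P_Y>0$. The sequences $(X^n,S^n,Y^n)$ are i.i.d. Here $X$ and $S$ stand for $X_{\mathcal P}$ and $X_{\mathcal S}$ in [1]. Let $F_t=f(X_t,Y_t)$ take values in a finite set $\mathcal F$.

**Definition 1.** A scheme consists of a stochastic encoder $X^n\mapsto M\in\mathcal M$ and a decoder $(M,Y^n)\mapsto\hat F^n\in\mathcal F^n$. Its leakage is $L_n=I(S^n;M|Y^n)$. A *lossy task* requires
$$\limsup_{n}\frac1n\sum_{t=1}^n\mathbb E\,d(F_t,\hat F_t)\le D$$
for given $d:\mathcal F^2\to[0,\infty)$ and $D$. A *lossless task* requires $\mathbb P[\hat F^n\ne F^n]\to0$.

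**Definition 2.** The rate of a sequence of schemes is $\limsup_n\frac1n\log|\mathcal M|$. The smallest rate that accomplishes a task is denoted by

- $R_{\rm w}$ under the constraint $L_n=o(n)$;
- $R_{\rm e}(c)$ under the constraint $L_n\le2^{-cn}$ for all large $n$, where $c>0$;
- $R_{\rm p}$ under the constraint $L_n=0$.

When finite, these minima are attained, by a diagonal argument. Clearly $R_{\rm w}\le R_{\rm e}(c)\le R_{\rm p}$.

Let $\Omega$ be the support of $(S,Y)$. Write $p_y=P_{X|Y=y}$, and $p_{sy}=P_{X|S=s,Y=y}$ for $(s,y)\in\Omega$. Define
$$\mathcal K=\operatorname{span}\{p_{sy}-p_y:(s,y)\in\Omega\},\qquad \mathcal W=\mathcal K^\perp,\qquad \mathcal W_+=\mathcal W\cap\mathbb R_+^{\mathcal X}.$$
Note that $\mathbf 1\in\mathcal W$. The *profile* of $w\in\mathbb R^{\mathcal X}$ is the function $\bar w(y)=\langle p_y,w\rangle$.

A test channel $V$ from $X$ to a finite-valued $U$ has *columns* $v_u=V(u|\cdot)$. Put $J(V)=I(X;U|Y)$.

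- The channel is *private* if $I(S;U|Y)=0$, or equivalently if every $v_u$ lies in $\mathcal W$.
- It is *admissible* if $\mathbb E\,d(F,g(U,Y))\le D$ for some function $g$. For a lossless task, we use Hamming distortion and $D=0$ here.

Theorems 1 and 2 of [1] give
$$R_{\rm w}=\min\{J(V):V\text{ private and admissible}\}.\tag{1}$$
We consider only tasks for which such a channel exists, so that $R_{\rm p}<\infty$.

## III. Single Database

### A. Inner and Outer Bounds

**Theorem 1 (Inner bound).** Let $(U,Z)$ be generated from $X$ by a channel with finite output alphabet. Suppose that $P_{U|X}$ is admissible and that $U-Z-Y-S$ is a Markov chain. Then
$$R_{\rm p}\le\max\{I(X;U|Y),\,I(Z;U|Y)\}.$$

*Proof.* The encoder draws $(U_t,Z_t)$ from the given channel until it has spent too much information. After that, it draws $U_t$ from $Z_t$ alone. See Appendix A. ∎

**Definition 3.** A *substitute* is a family of distributions $(p'_y)_{y\in\mathcal Y}$ on $\mathcal X$ with $p'_y-p_y\in\mathcal K$ for every $y$. Let $X'$ have law $p'_y$ given $Y=y$. For a channel $V'$ from $X'$ to $U'$, put $J'(V')=I(X';U'|Y)$.

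**Theorem 2 (Outer bound).** For every source and substitute, there is $c<\infty$ with the following property. For every task, there are private channels $V,V'$ with a common output alphabet such that $V$ is admissible, $\bar v_u=\bar v'_u$ for every $u$, and
$$R_{\rm p}\ge R_{\rm e}(c)\ge\max\{J(V),\,J'(V')\}.$$

*Proof.* A substitute is a signed combination of the laws $p_{sy}$, and such combinations can be multiplied across records. See Appendix B. ∎

The constant $c$ cannot in general be taken small. The next statement is of the usual soft-covering type [18], and we include it for comparison.

**Proposition 1.** For every source and task, $R_{\rm e}(c)\to R_{\rm w}$ as $c\downarrow0$.

*Proof.* See Appendix C. ∎

### B. The Exact Rate for Simplicial Sources

**Definition 4.** A source is *simplicial* if the profiles of the extreme rays of $\mathcal W_+$ are linearly independent once proportional profiles are identified.

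For such a source, let $(h_z)_{z\in\mathcal Z}$ be the distinct profiles. They can be scaled so that $P_{Z|Y}(z|y)=h_z(y)$ is a channel. Every private $V$ then factors uniquely as
$$P_{U|Y}(u|y)=\sum_zP_{Z|Y}(z|y)P_{U|Z}(u|z).$$
Both facts are checked in Appendix D. Let $J_Z(V)=I(Z;U|Y)$, computed under $P_YP_{Z|Y}P_{U|Z}$.

**Theorem 3 (Optimal rate).** For a simplicial source and any task,
$$R_{\rm p}=\min_{V\text{ private and admissible}}\ \max\{J(V),\,J_Z(V)\}.$$
Moreover, $R_{\rm e}(c)=R_{\rm p}$ for all sufficiently large $c$.

*Proof.* We construct a substitute from $Z$ and match Theorems 1 and 2. See Appendix D. ∎

**Example 1.** If $Y$ is independent of $X$, every profile is constant. Then $Z$ is constant and $R_{\rm p}=R_{\rm w}$ for every task. The same holds if $X-S-Y$ is a Markov chain and $P_{SY}>0$, as in [1, Ex. 2]. In that case $\bar w(y)=\langle P_{X|S=s},w\rangle$ for all $s,y$ and all $w\in\mathcal W$.

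**Example 2.** If $\dim\mathcal W\le2$, then $\mathcal W_+$ has at most two extreme rays, so the source is simplicial. This covers every source with $|\mathcal X|\le3$ and $\mathcal K\ne\{0\}$. If $\mathcal K=\{0\}$, then $X-Y-S$ is a Markov chain and every scheme has zero leakage. Thus $R_{\rm p}$ is determined for all ternary public attributes.

### C. The Largest Gap

Fix $k\ge2$, $0<\epsilon<1/2$, and a strictly positive distribution $\gamma$ on $\{1,\dots,k\}$. Let $\mathcal X=\{0,\dots,k\}$, $\mathcal Y=\{0,1\}$, and
$$P_{XY}(0,0)=1-2\epsilon,\qquad P_{XY}(x,0)=\frac\epsilon k,\qquad P_{XY}(x,1)=\epsilon\gamma_x\quad(1\le x\le k).\tag{2}$$
Let $S$ be the indicator of $X\ne0$, and let $F=XY$.

One may read $X$ as a diagnosis, with 0 meaning healthy. The user knows that the patients with $Y=1$ are ill and wants their diagnoses. It must not learn who else is ill.

Let $\tilde X=X$ if $X\ne0$, and let $\tilde X$ be a fresh uniform element of $\{1,\dots,k\}$ otherwise.

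**Theorem 4 (Largest gap).**

(a) For every source and task, either $R_{\rm p}=R_{\rm w}$ or $R_{\rm p}\le\log(|\mathcal X|-1)$.

(b) For lossless computation of $XY$ under (2),
$$R_{\rm w}=\epsilon\big(\log k+H(\gamma)\big),\qquad R_{\rm p}=\max\{R_{\rm w},\,H(\gamma_{\tilde X}|Y)\},$$
and $R_{\rm e}(c)=R_{\rm p}$ for all sufficiently large $c$. If the entries of $\gamma$ are distinct, then
$$R_{\rm p}-R_{\rm w}=(1-2\epsilon)\log(|\mathcal X|-1).$$

*Proof.* The substitute is a DB in which every patient is ill. See Appendix E. ∎

Since $H(X,S,Y)\le H_b(2\epsilon)+2\epsilon\log(2k)$, the perfectly private download can exceed the entropy of the whole source by any factor, already for $k=2$. Also, $R_{\rm p}=R_{\rm w}$ when $\gamma$ is uniform. Hence $R_{\rm p}$ is discontinuous in the source, even when the support is fixed.

**Example 3.** The rate $R_{\rm p}$ is not additive over independent tasks. Take distinct $\gamma_x$ in (2). Append an independent public attribute $A$, uniform on $k$ letters, that the user also wants. With $R_{\rm w}$ as in Theorem 4(b), the two tasks separately cost $R_{\rm w}+(2-2\epsilon)\log k$. Theorem 1 with $U=(\tilde X,A)$ and $Z=\tilde X$ accomplishes both at rate $R_{\rm w}+\log k$. The bits that normally describe $A$ also provide the room needed for unlikely values of $S^n$.

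### D. The Gap Is Generic

Say that a source *has a gap* if $R_{\rm w}<R_{\rm e}(c)$ for some lossy task and some finite $c$. For that task, $R_{\rm w}<R_{\rm p}$ as well. "Almost every" refers to Lebesgue measure on the simplex of distributions $P_{XSY}$.

**Theorem 5 (Generic gap).**

(a) Fix alphabets with $|\mathcal S|,|\mathcal Y|\ge2$, and let $\nu=(|\mathcal S|-1)|\mathcal Y|$. If $|\mathcal X|\le\nu+1$, then for almost every source, every private channel has output independent of $X$. If $|\mathcal X|\ge\nu+2$, then almost every source has a gap.

(b) Fix $P_{XY}>0$ with $|\mathcal X|\ge3$. Some finite private attribute $S$ gives a source with a gap if and only if $X$ and $Y$ are dependent.

*Proof.* We build a task whose optimal test channel is essentially unique, and use a small perturbation of the source as the substitute. See Appendix F. ∎

## IV. Distributed Databases

Now let DB $i\in\mathcal I=\{1,\dots,\kappa\}$ hold $(X_i^n,S_i^n)$ and compute its response $M_i$ from $X_i^n$.

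**Theorem 6.** Suppose that $(X_1,S_1),\dots,(X_\kappa,S_\kappa)$ and $Y$ are mutually independent and have finite alphabets. Every tuple with leakage rate zero in the lossless region [1, Th. 7] or the lossy region [1, Th. 10] is achievable with $I(S_{\mathcal I}^n;M_{\mathcal I}|Y^n)=0$.

*Proof.* Each DB uses the scheme of Theorem 1 with constant $Z$. See Appendix G. ∎

## V. Concluding Remarks

For finite sources, leakage rate zero in [1] can be improved to zero leakage at no cost when the DBs and the side information are mutually independent. For one DB with correlated side information, exponentially small leakage is available at every rate above (1). Exact zero leakage can cost up to $\log(|\mathcal X|-1)$ more bits per record.

We have not determined $R_{\rm p}$ for all non-simplicial sources, and we do not claim that either bound is tight in general. The function $R_{\rm e}(c)$ at intermediate $c$ also remains open.

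## Appendix A: Proof of Theorem 1

Delete letters of $U$ and $Z$ that have probability zero.

### A. From a Truncated Channel to a Code

**Lemma 1.** Fix $P_{U|X}$, $\rho\ge I(X;U)$ and $\delta>0$. Suppose that, for all large $n$, the numbers $G(u^n|x^n)\ge0$ satisfy
$$\sum_{u^n}G(u^n|x^n)\le1,\qquad G(u^n|x^n)\le2^{n\rho}P_U^n(u^n),\qquad \|P_X^nG-P_{XU}^n\|_1\to0.\tag{3}$$
Then there is a random code of rate $\rho-I(U;Y)+3\delta$, with decoder output $\hat U^n$, such that:

(i) averaged over the code, the law of $(X^n,Y^n,\hat U^n)$ is within $o(1)$ of $P_{XYU}^n$ in total variation;

(ii) for every realization of the code, each function $x^n\mapsto P(m|x^n)$ is a linear combination of the constant function and the functions $G(u^n|\cdot)$.

*Proof.* Draw $N=\lceil2^{n(\rho+\delta)}\rceil$ independent codewords $C_j\sim P_U^n$, and put
$$\pi_j(x^n)=\frac{G(C_j|x^n)}{(1+1/n)\,N\,P_U^n(C_j)}.$$
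Call the codebook *valid* if $\sum_j\pi_j(x^n)\le1$ for every $x^n$. For fixed $x^n$, the ratios $G(C_j|x^n)/P_U^n(C_j)$ are independent, lie in $[0,2^{n\rho}]$, and have mean at most 1. By the Chernoff and union bounds, the codebook is invalid with probability at most
$$\beta_n=|\mathcal X|^n\exp\big(-2^{n\delta}/(3n^2)\big).$$

*Encoding.* With a valid codebook, choose $\Theta=j$ with probability $\pi_j(x^n)$, and $\Theta=0$ with the remaining probability. With an invalid codebook, set $\Theta=0$. Assign each $j\ge1$ independently and uniformly to one of $\lceil2^{n(\rho-I(U;Y)+3\delta)}\rceil$ bins. Send the bin of $\Theta$, or a special symbol if $\Theta=0$. This gives (ii).

*Decoding.* Output the first codeword $u^n$ in the bin that satisfies
$$P_{U|Y}^n(u^n|y^n)\ge2^{n(I(U;Y)-\delta)}P_U^n(u^n).\tag{4}$$
If there is none, output an arbitrary sequence.

*Analysis.* Fix $x^n$ and a pair $(u^n,y^n)$ satisfying (4), and condition on $C_j=u^n$. Any other codeword satisfies (4) with probability at most $2^{-n(I(U;Y)-\delta)}$. Hence some other codeword in the bin of $j$ does so with probability at most $2^{-n\delta}$. The codebook is invalid with conditional probability at most $\beta_n/P_U^n(u^n)$, which tends to zero uniformly in $u^n$. Summing over $j$ gives
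$$\mathbb P[\hat U^n=u^n\mid x^n,y^n]\ge(1-o(1))\,G(u^n|x^n).$$
Under $P_{UY}^n$, condition (4) holds with probability tending to 1. Together with (3), this proves (i). ∎

### B. A Perfectly Private Truncation

Define two channels,
$$a(u,z|x)=P_{UZ|X}(u,z|x),\qquad b(u,z|x)=P_{Z|X}(z|x)P_{U|Z}(u|z).$$
The Markov chain $U-Z-Y-S$ gives, for every $(s,y)\in\Omega$,
$$\sum_xp_{sy}(x)a(u,z|x)=\sum_xp_{sy}(x)b(u,z|x)=P_{Z|Y}(z|y)P_{U|Z}(u|z).\tag{5}$$

Put $I^*=\max\{I(X;U),I(Z;U)\}$ and
$$\lambda(x,u)=\frac{P_{U|X}(u|x)}{P_U(u)},\qquad \lambda'(z,u)=\frac{P_{U|Z}(u|z)}{P_U(u)}.$$
Let $\tau=\tau(x^n,u^n)$ be the first $t$ for which $\prod_{i\le t}\lambda(x_i,u_i)>2^{tI^*+n\delta}$, with $\tau=n$ if there is none.

Generate $(U_t,Z_t)$ sequentially from $x_t$, using $a$ for $t\le\tau$ and $b$ for $t>\tau$. This is well defined, since the first $t-1$ coordinates determine whether $t\le\tau$. Keep the outcome only if it lies in
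$$\mathcal T=\Big\{(u^n,z^n):\prod_{i>t}\lambda'(z_i,u_i)\le2^{(n-t)I^*+n\delta}\text{ for all }0\le t\le n\Big\}.$$
That is, set
$$G(u^n|x^n)=\sum_{z^n:(u^n,z^n)\in\mathcal T}\ \prod_{t\le\tau}a(u_t,z_t|x_t)\prod_{t>\tau}b(u_t,z_t|x_t).$$
The first condition in (3) holds by construction.

*Analysis of Communication Rate.* The value of $\tau$ does not depend on $z^n$. Apply the inequality defining $\mathcal T$ at $t=\tau$, and then sum over all $z^n$. This gives
$$\frac{G(u^n|x^n)}{P_U^n(u^n)}\le2^{(n-\tau)I^*+n\delta}\prod_{t\le\tau}\lambda(x_t,u_t)\le(\max\lambda)\,2^{nI^*+2n\delta}.$$
The last step holds because the threshold was not crossed at time $\tau-1$. So the second condition in (3) holds with $\rho=I^*+3\delta$.

*Analysis of Distortion.* Under $P_{XUZ}^n$, the variables $\log\lambda(X_t,U_t)$ are i.i.d., bounded, and have mean at most $I^*$. The same is true of $\log\lambda'(Z_t,U_t)$. Apply Kolmogorov's maximal inequality forwards to the first sequence and backwards to the second. With probability tending to 1, we have $\tau=n$ and $(U^n,Z^n)\in\mathcal T$. On this event the sequential law equals the i.i.d. law. This gives the third condition in (3).

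Apply Lemma 1 and let $\hat F_t=g(\hat U_t,Y_t)$. By (i), some realization of the code has distortion at most $D+o(1)$. For a lossless task, $g(U,Y)=F$ almost surely, so (i) gives a realization with vanishing block error probability.

*Analysis of Leakage.* Condition on $(S^n,Y^n)=(s^n,y^n)$. Then $X_t$ has law $p_{s_ty_t}$ and is independent of $(X^{t-1},U^{t-1},Z^{t-1})$. By (5), the conditional law of $(U_t,Z_t)$ is the same whichever channel is used. Therefore
$$\mathbb E[G(u^n|X^n)\mid s^n,y^n]=\sum_{z^n:(u^n,z^n)\in\mathcal T}\ \prod_{t=1}^nP_{Z|Y}(z_t|y_t)P_{U|Z}(u_t|z_t).$$
This does not depend on $s^n$. By (ii), every realization of the code has $L_n=0$.

The rate is $I^*-I(U;Y)+6\delta$. Since $U-X-Y$ and $U-Z-Y$ are Markov chains, it equals $\max\{I(X;U|Y),I(Z;U|Y)\}+6\delta$. Let $\delta\downarrow0$. ∎

## Appendix B: Proof of Theorem 2

*Step 1: Changing the source.* For each $y$, let $\mathcal Q_y$ consist of $p_y$, $p'_y$ and all $p_{sy}$ with $(s,y)\in\Omega$. Every $q\in\mathcal Q_y$ can be written, with real coefficients, as
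$$q=\sum_{(s,\tilde y)\in\Omega}B(s,\tilde y)\,p_{s\tilde y},\qquad \sum_sB(s,\tilde y)=\begin{cases}1,&\tilde y=y,\\0,&\tilde y\ne y.\end{cases}\tag{6}$$
This is clear for $p_{sy}$ and $p_y$. It holds for $p'_y$ because each generator of $\mathcal K$ has such an expansion with all the sums equal to zero. Fix these finitely many expansions, and choose $C_0\ge1$ such that $|B|\le C_0P_{SY}$ in all of them. Put $c=2\log C_0+1$.

Consider schemes of rate $R_{\rm e}(c)$ with $L_n\le2^{-cn}$. Write
$$e_m(x^n)=P(m|x^n),\qquad \Delta_m(s^n,y^n)=P(m|s^n,y^n)-P(m|y^n).$$
Pinsker's inequality gives $\mathbb E\sum_m|\Delta_m(S^n,Y^n)|\le\sqrt{2L_n}$.

Take any $y^n$ and any $q_t\in\mathcal Q_{y_t}$, with coefficients $B_t$. By (6),
$$\langle q_1\otimes\dots\otimes q_n,e_m\rangle-P(m|y^n)=\sum_{\omega^n\in\Omega^n}\Delta_m(\omega^n)\prod_tB_t(\omega_t).$$
Consequently,
$$\sum_m\big|\langle q_1\otimes\dots\otimes q_n,e_m\rangle-P(m|y^n)\big|\le C_0^n\sqrt{2L_n}=:\eta_n\to0.\tag{7}$$

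*Step 2: Two test channels.* For $u=(t,m,y^{n\setminus t})$, where $y^{n\setminus t}$ omits coordinate $t$, define
$$v_u(x)=\frac1nP_Y^{n-1}(y^{n\setminus t})\sum_{x^n:\,x_t=x}e_m(x^n)\prod_{i\ne t}p_{y_i}(x_i).$$
Define $v'_u$ in the same way with $p'_{y_i}$ in place of $p_{y_i}$. These are the columns of channels $V_n$ and $V'_n$. Since the source is memoryless,
$$\log|\mathcal M|\ge I(X^n;M|Y^n)\ge\sum_tI(X_t;M,Y^{n\setminus t}|Y_t)=nJ(V_n).$$
Running the same encoder on an i.i.d. substitute sequence $X'^n$ gives $\log|\mathcal M|\ge nJ'(V'_n)$.

Define
$$\mathsf d(v)=\sum_y\min_{\hat f}\sum_xP_{XY}(x,y)\,v(x)\,d(f(x,y),\hat f),\tag{8}$$
$$\mathsf e(v,v')=\sum_{(s,y)\in\Omega}\Big(|\langle p_{sy},v\rangle-\bar v(y)|+|\langle p_{sy},v'\rangle-\bar v(y)|\Big).$$
A channel is admissible exactly when $\sum_u\mathsf d(v_u)\le D$. For $V_n$, this sum is at most the distortion of the scheme, because $(u,Y_t)$ determines $\hat F_t$. It is therefore at most $D+o(1)$. This includes lossless tasks, whose Hamming distortion vanishes. Averaging (7) over $t$ and $y^{n\setminus t}$ gives $\sum_u\mathsf e(v_u,v'_u)\le2|\Omega|\eta_n$.

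*Step 3: Passing to the limit.* We have $J(V)=\sum_u\iota(v_u)$, where
$$\iota(v)=\sum_yP_Y(y)\big(\langle p_y,v\log v\rangle-\langle p_y,v\rangle\log\langle p_y,v\rangle\big).$$
Define $\iota'$ likewise from $p'_y$. The map
$$\Phi(v,v')=\big(v,\,v',\,\iota(v),\,\iota'(v'),\,\mathsf d(v),\,\mathsf e(v,v')\big)$$
is continuous and positively homogeneous on pairs of nonnegative vectors. Hence $\sum_u\Phi(v_u,v'_u)$ lies in the convex hull of
$$\{\Phi(v,v'):v,v'\ge0,\ \|v\|_1+\|v'\|_1=2|\mathcal X|\}.$$
This hull is compact and does not depend on $n$.

Take a limit point and write it as a finite convex combination. Absorbing the weights into the vectors gives channels $V,V'$, since the first two components both equal $\mathbf 1$. The channel $V$ is admissible, and $J(V),J'(V')\le R_{\rm e}(c)$. The last component is zero, so both channels are private and $\bar v_u=\bar v'_u$ for every $u$. ∎

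## Appendix C: Proof of Proposition 1

Let $P_{U|X}$ attain (1), and let $\rho=I(X;U)+\delta$. Obtain $G$ from $P_{U|X}^n$ by setting to zero the entries that exceed $2^{n\rho}P_U^n(u^n)$. By the Chernoff bound, the probability $\epsilon_n$ removed from $P_{XU}^n$ is exponentially small. Apply Lemma 1, which gives rate $R_{\rm w}+4\delta$.

Define $\pi_j^*$ like $\pi_j$, with $P_{U|X}^n$ in place of $G$. Then $\pi_j^*\ge\pi_j$, and $\mathbb E[\pi_j^*(X^n)|S^n,Y^n]$ depends only on $Y^n$. For a fixed codebook, put
$$\theta=\sum_j\mathbb E[\pi_j^*(X^n)-\pi_j(X^n)].$$
Its average over codebooks is at most $\epsilon_n$. So $\theta\le\sqrt{\epsilon_n}$ with probability tending to 1, and we can choose codes with this property that accomplish the task.

An invalid codebook leaks nothing. For a valid one,
$$\mathbb E\sum_{j\ge1}\big|P(j|S^n,Y^n)-P(j|Y^n)\big|\le2\theta,$$
and the term $j=0$ contributes at most as much. Thus $P_{S^nY^n\Theta}$ is within total variation $2\theta$ of $P_{S|Y}^nP_{Y^n\Theta}$. The two laws have the same $(Y^n,\Theta)$-marginal. Maximal coupling and Fano's inequality give, for large $n$,
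$$L_n\le I(S^n;\Theta|Y^n)\le H_b(2\theta)+2\theta n\log|\mathcal S|.$$
This is exponentially small. Hence $R_{\rm e}(c)\le R_{\rm w}+4\delta$ for all small enough $c$. ∎

## Appendix D: Proof of Theorem 3

Every element of the polyhedral cone $\mathcal W_+$ is a sum of vectors on its extreme rays. The cone spans $\mathcal W$, since it contains $\mathbf 1$. Hence
$$\bar w=\sum_z\ell_z(w)h_z\qquad(w\in\mathcal W)$$
for unique linear functionals $\ell_z$. Each $\ell_z$ is nonnegative on $\mathcal W_+$ and positive at some $w\in\mathcal W_+$. Since $\mathbf 1-\alpha w\in\mathcal W_+$ for small $\alpha>0$, we have $\ell_z(\mathbf 1)>0$.

Scale $h_z$ so that $\ell_z(\mathbf 1)=1$. Then $\sum_zh_z(y)=1$ for every $y$. For a private $V$, the factorization in Section III-B is $P_{U|Z}(u|z)=\ell_z(v_u)$.

*Achievability.* Let $V$ be private and admissible. Decompose each column along extreme rays and group the terms by profile. This gives $v_u=\sum_zv_{uz}$, where $v_{uz}\in\mathcal W_+$ has profile $\ell_z(v_u)h_z$. The channel $P_{UZ|X}(u,z|x)=v_{uz}(x)$ satisfies
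$$P(u,z|s,y)=h_z(y)\,\ell_z(v_u).$$
So $U-Z-Y-S$ is a Markov chain, and Theorem 1 gives $R_{\rm p}\le\max\{J(V),J_Z(V)\}$.

*Converse.* By Farkas' lemma, the dual cone of $\mathcal W_+$ is $\mathcal K+\mathbb R_+^{\mathcal X}$. Thus $\ell_z=\langle\mu_z,\cdot\rangle$ on $\mathcal W$ for some $\mu_z\ge0$. Each $\mu_z$ is a distribution, because $\ell_z(\mathbf 1)=1$.

Put $p'_y=\sum_zh_z(y)\mu_z$. Then $\langle p'_y,w\rangle=\bar w(y)$ for all $w\in\mathcal W$, so $p'_y-p_y\in\mathcal K$. Take $V,V'$ and $c$ from Theorem 2 for this substitute.

Form the chain $Y-Z-X'-U'$ from the channels $h_z$, $\mu_z$ and $V'$. Because the profiles agree,
$$P_{U'|Z}(u|z)=\ell_z(v'_u)=\ell_z(v_u).$$
Data processing gives $J'(V')\ge I(Z;U'|Y)=J_Z(V)$. Hence $R_{\rm e}(c)\ge\max\{J(V),J_Z(V)\}\ge R_{\rm p}$. Equality holds throughout, so $V$ attains the minimum. ∎

## Appendix E: Proof of Theorem 4

(a) If $\mathcal K=\{0\}$, every scheme has zero leakage. Otherwise $\dim\mathcal W\le|\mathcal X|-1$. Take a private admissible $V$ and, with $\mathsf d$ as in (8), consider the linear program
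$$\text{minimize }\sum_u\alpha_u\,\mathsf d(v_u)\quad\text{subject to}\quad\alpha_u\ge0,\quad\sum_u\alpha_uv_u=\mathbf 1.$$
The point $\alpha_u\equiv1$ is feasible, with value at most $D$. As in [9], a basic optimal solution has at most $\dim\mathcal W$ nonzero entries. The columns $\alpha_uv_u$ then form a private admissible channel with at most $|\mathcal X|-1$ outputs. Apply it to each record and send the outputs.

(b) Here
$$\mathcal W=\Big\{w:w(0)=\frac1k\sum_{x=1}^kw(x)\Big\}.$$
Since $\gamma>0$, each column of an admissible channel is nonzero on at most one letter of $\{1,\dots,k\}$. If the channel is also private, each column is therefore a multiple of some $P_{\tilde X|X}(u|\cdot)$. Merging proportional columns leaves $J$ unchanged and yields the channel $P_{\tilde X|X}$.

Given $Y=0$, the variable $\tilde X$ is uniform. Given $Y=1$, it has law $\gamma$. Hence
$$H(\tilde X|Y)=(1-\epsilon)\log k+\epsilon H(\gamma),\qquad H(\tilde X|X)=(1-2\epsilon)\log k.$$
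By (1), $R_{\rm w}$ is the difference of these two values.

*Achievability.* Take $U=\tilde X$ and $Z=\gamma_{\tilde X}$. The channel to $\tilde X$ is private. Given $(Z,Y)$, the variable $\tilde X$ is uniform on $\{x:\gamma_x=Z\}$. Thus $U-Z-Y-S$ is a Markov chain, and Theorem 1 gives $R_{\rm p}\le\max\{R_{\rm w},H(Z|Y)\}$.

*Converse.* Let $p'_0$ be uniform on $\{1,\dots,k\}$, and let $p'_1=\gamma$. Each $p'_y$ agrees with $p_y$ on $\mathcal W$, so this is a substitute. The pair $(X',Y)$ has the law of $(\tilde X,Y)$.

Take $V,V'$ and $c$ from Theorem 2. Merge their outputs as above, using the same merging for both. This cannot increase $J'$. Both channels now have outputs $u\in\{1,\dots,k\}$. Since $V'$ is private, equality of the profiles reads
$$\sum_{x=1}^kv'_u(x)=1,\qquad\sum_{x=1}^k\gamma_xv'_u(x)=\gamma_u.$$
Also $\sum_uv'_u(x)=1$. Therefore
$$\sum_{u,x=1}^kv'_u(x)(\gamma_x-\gamma_u)^2=\sum_x\gamma_x^2-2\sum_u\gamma_u^2+\sum_u\gamma_u^2=0.$$
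So $\gamma_{U'}=\gamma_{X'}$ almost surely, and $R_{\rm e}(c)\ge J'(V')\ge H(\gamma_{\tilde X}|Y)$. Together with $R_{\rm e}(c)\ge R_{\rm w}$, this proves the formula for $R_{\rm p}$.

If the entries of $\gamma$ are distinct, then $R_{\rm p}=H(\tilde X|Y)$ and the gap is $H(\tilde X|X)$. ∎

## Appendix F: Proof of Theorem 5

In this appendix, information is measured in nats. Define
$$\mathcal L=\operatorname{span}\{p_{sy}\},\qquad\mathcal N=\mathcal L^\perp,\qquad\mathcal H=\{w\in\mathcal W:\mathbb E[w(X)w_0(X)]=0\ \text{for all }w_0\in\mathcal N\}.$$
Thus $\mathcal N$ consists of the elements of $\mathcal W$ with zero profile.

### A. A Criterion for a Gap

**Lemma 2.** If $P_{XY}>0$ and some $w\in\mathcal H$ has $w^2\notin\mathcal W$, then the source has a gap.

*Proof.* Let
$$\phi(t)=\tfrac12\big[(1+t)\ln(1+t)+(1-t)\ln(1-t)\big].$$
This function is strictly convex on $[-1,1]$, and $t^2/2\le\phi(t)\le t^2/2+t^4$ there. For $r\in\mathcal W\cap[-1,1]^{\mathcal X}$, let $V_r$ be the private channel with outputs $\pm1$ and columns $(\mathbf 1\pm r)/2$. Then
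$$J(V_r)=\mathbb E\,\phi(r(X))-\mathbb E\,\phi(\bar r(Y)).$$

*Step 1: The channel.* For small $\alpha>0$, let $r$ be the unique minimizer of $\mathbb E\,\phi(r(X))$ on the compact convex set
$$\mathcal C=(\alpha w+\mathcal N)\cap[-1,1]^{\mathcal X}.$$
Since $w\in\mathcal H$,
$$\alpha^2\mathbb Ew^2+\mathbb E(r-\alpha w)^2=\mathbb Er^2\le2\,\mathbb E\phi(\alpha w)\le\alpha^2\mathbb Ew^2+O(\alpha^4).$$
Hence $r=\alpha w+O(\alpha^2)$ and $\phi(r)/\alpha^2\to w^2/2$. Fix $\alpha$ so small that $|r|<1$ and $\phi(r)\notin\mathcal W$. In particular, $r$ is not constant.

*Step 2: The substitute.* Choose $\xi\in\mathcal K$ with $\langle\xi,\phi(r)\rangle>0$. For small $\eta>0$, the vectors $p'_y=p_y+\eta\xi$ form a substitute. For $r'\in\mathcal C$ we have $\langle p'_y,r'\rangle=\bar r(y)$, so
$$J'(V_{r'})-J(V_r)=\big[\mathbb E\,\phi(r'(X))-\mathbb E\,\phi(r(X))\big]+\eta\,\langle\xi,\phi(r')\rangle.$$
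The bracket is nonnegative, and the last term is positive in a neighborhood of $r$. Outside that neighborhood, the bracket is bounded away from zero, by compactness and uniqueness. Thus, for small enough $\eta$,
$$J'(V_{r'})>J(V_r)\quad\text{for all }r'\in\mathcal C.\tag{9}$$

*Step 3: The task.* Let $\mathcal F=\mathcal X\times\mathcal Y$ and $f(x,y)=(x,y)$. Fix a surjection $\sigma:\mathcal F\to\{\pm1\}$, and put
$$d((x,y),\hat f)=C_1-\ln\frac{1+\sigma(\hat f)r(x)}{1+\sigma(\hat f)\bar r(y)},\qquad D=C_1-J(V_r).$$
Here $C_1$ is large enough that $d\ge0$. The channel $V_r$ is admissible, with any $g$ satisfying $\sigma(g(u,y))=u$.

Let $V$ be any admissible channel, with reconstruction function $g$, and write $\sigma=\sigma(g(U,Y))$. Then
$$J(V)-J(V_r)\ge J(V)-\mathbb E\ln\frac{1+\sigma r(X)}{1+\sigma\bar r(Y)}=\mathbb E\,D_{\rm KL}\Big(P_{X|UY}\,\Big\|\,p_Y\frac{\mathbf 1+\sigma r}{1+\sigma\bar r(Y)}\Big)\ge0.\tag{10}$$
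So $R_{\rm w}=J(V_r)$.

*Step 4: The gap.* Take $V,V'$ and $c$ from Theorem 2, and suppose that $R_{\rm e}(c)=R_{\rm w}$. Then (10) holds with equality. Since $P_{XY}>0$, every column of $V$ is a multiple of $\mathbf 1+r$ or of $\mathbf 1-r$.

Merge the outputs of both channels according to this sign. The two columns of $V$ sum to $\mathbf 1$ and $r$ is not constant, so $V$ becomes $V_r$. The channel $V'$ becomes $V_{r'}$ with $r'\in\mathcal W$ and $\bar r'=\bar r$, so $r'\in\mathcal C$. Merging cannot increase $J'$, so $J'(V_{r'})\le J(V_r)$. This contradicts (9). ∎

### B. Proof of Part (a)

It suffices to consider sources with $P_{XSY}>0$. Every such source satisfies
$$\dim\mathcal K\le\min\{\nu,|\mathcal X|-1\},\qquad\dim\mathcal L\le\min\{\nu+|\mathcal Y|,|\mathcal X|\}.\tag{11}$$
Ranks are determined by minors, which are rational functions of $P_{XSY}$. So a bound in (11) that is attained by one source is attained by almost every source.

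Consider sources with $(S,Y)$ uniform and
$$p_{sy}=\frac{\mathbf 1}{|\mathcal X|}+\eta(a_y+b_{sy}),$$
where $\eta>0$ is small, all $a_y$ and $b_{sy}$ are orthogonal to $\mathbf 1$, and $\sum_ya_y=\sum_sb_{sy}=0$. Then $X$ is uniform. The space $\mathcal K=\operatorname{span}\{b_{sy}\}$ can be any subspace of $\mathbf 1^\perp$ of dimension at most $\nu$. The space $\mathcal A=\operatorname{span}\{a_y\}$ can be any subspace of $\mathbf 1^\perp$ of dimension at most $|\mathcal Y|-1$. Also $\mathcal L=\mathbb R\mathbf 1+\mathcal A+\mathcal K$.

If $|\mathcal X|\le\nu+1$, take $\mathcal K=\mathbf 1^\perp$. It follows that $\mathcal W=\mathbb R\mathbf 1$ for almost every source, which is the first claim.

Suppose that $|\mathcal X|\ge\nu+2$. Choose $w\perp\mathbf 1$ with distinct entries. The component $\xi$ of $w^2$ orthogonal to $\mathbf 1$ and $w$ is nonzero, because $w$ takes at least three values. Now choose

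- $\mathcal K$ of dimension $\nu$, containing $\xi$ and orthogonal to $\mathbf 1$ and $w$;
- $\mathcal A$ of dimension $\min\{|\mathcal Y|-1,|\mathcal X|-\nu-1\}$, containing $w$ and orthogonal to $\mathbf 1$ and $\mathcal K$.

This source attains both bounds in (11). Since $X$ is uniform, $w\in\mathcal W\cap\mathcal L=\mathcal H$. Since $\langle\xi,w^2\rangle>0$, we have $w^2\notin\mathcal W$.

Keep $w$ fixed and vary the source. In $L^2(P_X)$, the space $\mathcal H$ is the orthogonal complement of $\{q/P_X:q\in\mathcal K\}$ inside $\{q/P_X:q\in\mathcal L\}$. Select generators of $\mathcal K$ and of $\mathcal L$ that are bases for the source just built. They are bases for almost every source.

By the Gram matrix formula for projections, the $L^2(P_X)$-projection $w_P$ of $w$ onto $\mathcal H$ is a rational function of $P_{XSY}$. So is each $\langle p_{sy}-p_y,w_P^2\rangle$. One of these last functions is nonzero at our source, and hence almost everywhere. Lemma 2 applies wherever it is nonzero. ∎

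### C. Proof of Part (b)

If $X$ and $Y$ are independent, Example 1 shows that there is no gap.

Otherwise, choose $w$ with distinct entries and a nonconstant profile. Each requirement excludes only a null set of vectors. Let $\xi_1,\dots,\xi_{|\mathcal X|-2}$ be a basis of $\{\mathbf 1,w\}^\perp$. Let $S$ be independent of $Y$ and uniform on $\{\pm1,\dots,\pm(|\mathcal X|-2)\}$. For small $\eta>0$, set $p_{\pm i,y}=p_y\pm\eta\xi_i$.

This source has the given marginal $P_{XY}$, and $\mathcal W=\operatorname{span}\{\mathbf 1,w\}$. The profiles of $\mathbf 1$ and $w$ are linearly independent, so $\mathcal N=\{0\}$ and $\mathcal H=\mathcal W$. Finally, $w^2\notin\mathcal W$, because $w$ takes at least three values. Apply Lemma 2. ∎

## Appendix G: Proof of Theorem 6

Take a tuple with leakage rate zero. By [1, Ths. 7 and 10], there are a finite variable $Q$ independent of the source, test channels $P_{U_i|X_iQ}$, and a function $g$ such that
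$$R_i\ge I(X_i;U_i|Q),\qquad I(S_{\mathcal I};U_{\mathcal I}|Q)=0,\qquad\mathbb E\,d(F,g(U_{\mathcal I},Y,Q))\le D.$$
In the lossless case, $g(U_{\mathcal I},Y,Q)=F$ almost surely. In particular, $U_i$ is independent of $S_i$ given $Q=q$ whenever $P_Q(q)>0$.

Split the records into fixed sub-blocks of lengths $nP_Q(q)+O(1)$. In sub-block $q$, DB $i$ uses the random code of Appendix A for $P_{U_i|X_i,Q=q}$, with constant $Z$ and no side information. All codes and all encoder randomness are independent. The rate of DB $i$ is $I(X_i;U_i|Q)+6\delta$.

For every realization of the codes, $M_i$ is independent of $S_i^n$. The pairs $(M_i,S_i^n)$ and $Y^n$ are mutually independent. Hence $M_{\mathcal I}$ is independent of $(S_{\mathcal I}^n,Y^n)$.

By Lemma 1(i) and independence, the law of $(X_{\mathcal I}^n,\hat U_{\mathcal I}^n,Y^n)$, averaged over the codes, is within $o(1)$ in total variation of the law produced by the test channels. The decoder applies $g$ to each record. Some realization of the codes then has distortion at most $D+o(1)$, or vanishing block error probability in the lossless case. Let $\delta\downarrow0$. ∎

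## References

[1] V. Yachongka and R. A. Chou, "Privacy-constrained function computation in distributed databases," arXiv:2610.41034, 2026.

[2] H. Yamamoto, "A source coding problem for sources with additional outputs to keep secret from the receiver or wiretappers," *IEEE Trans. Inf. Theory*, vol. 29, no. 6, pp. 918–923, 1983.

[3] L. Sankar, S. R. Rajagopalan, and H. V. Poor, "Utility-privacy tradeoffs in databases: An information-theoretic approach," *IEEE Trans. Inf. Forensics Secur.*, vol. 8, no. 6, pp. 838–852, 2013.

[4] A. D. Wyner and J. Ziv, "The rate-distortion function for source coding with side information at the decoder," *IEEE Trans. Inf. Theory*, vol. 22, no. 1, pp. 1–10, 1976.

[5] A. Orlitsky and J. R. Roche, "Coding for computing," *IEEE Trans. Inf. Theory*, vol. 47, no. 3, pp. 903–917, 2001.

[6] W. Tu and L. Lai, "On function computation with privacy and secrecy constraints," *IEEE Trans. Inf. Theory*, vol. 65, no. 10, pp. 6716–6733, 2019.

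[7] O. Günlü, "Function computation under privacy, secrecy, distortion, and communication constraints," *Entropy*, vol. 24, no. 1, art. 110, 2022.

[8] F. P. Calmon, A. Makhdoumi, and M. Médard, "Fundamental limits of perfect privacy," in *Proc. IEEE ISIT*, 2015.

[9] B. Rassouli and D. Gündüz, "On perfect privacy," *IEEE J. Sel. Areas Inf. Theory*, vol. 2, no. 1, 2021; arXiv:1712.08500.

[10] S. Sreekumar and D. Gündüz, "Optimal privacy-utility trade-off under a rate constraint," in *Proc. IEEE ISIT*, 2019.

[11] J. Zhong, M. Assaad, and S. Sreekumar, "Information bottleneck under perfect privacy," arXiv:2608.11003, 2026.

[12] Y. Y. Shkel, R. S. Blum, and H. V. Poor, "Secrecy by design with applications to privacy and compression," *IEEE Trans. Inf. Theory*, vol. 67, no. 2, 2021.

[13] L. Yu and V. Y. F. Tan, "On exact and ∞-Rényi common informations," *IEEE Trans. Inf. Theory*, vol. 66, no. 6, 2020.

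[14] M. Koashi and N. Imoto, "Compressibility of quantum mixed-state signals," *Phys. Rev. Lett.*, vol. 87, 017902, 2001.

[15] W. Dür, G. Vidal, and J. I. Cirac, "Visible compression of commuting mixed states," *Phys. Rev. A*, vol. 64, 022308, 2001.

[16] E. C. Song, P. Cuff, and H. V. Poor, "The likelihood encoder for lossy compression," *IEEE Trans. Inf. Theory*, vol. 62, no. 4, 2016.

[17] A. Winter, "'Extrinsic' and 'intrinsic' data in quantum measurements: Asymptotic convex decomposition of positive operator valued measures," *Commun. Math. Phys.*, vol. 244, pp. 157–185, 2004.

[18] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, vol. 59, no. 11, 2013.
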